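# A recursive classification of semi-homogeneous cones in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Each Lyapunov-like matrix $A$ on a proper cone $K$ in $\mathbb R^n$ gives a relation $\langle Ax,s\rangle=0$ on the complementarity set. For generic $x$, these relations impose $n$ independent linear equations on $s$ only when $K$ is homogeneous. We determine the cones for which they impose at least $n-1$. These are the *semi-homogeneous* cones, previously classified for $n\le 4$. In every dimension, they are exactly the cones obtained from homogeneous cones and four further families by dualization and an equivariant bordering construction. The classification is recursive, as is that of homogeneous cones. One family occurs only in dimensions $5,8,14,26$. Its members have Lyapunov ranks $4,9,22,53$, and they are the only non-homogeneous cones in the classification on which the Lyapunov-like matrices act irreducibly.

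**Keywords** Lyapunov rank · Perfect cone · Semi-homogeneous cone

## 1 Introduction

Consider a proper cone $K$ in $\mathbb R^n$, with dual $K^*$ and complementarity set
$$C(K):=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\}.$$
The matrices $A$ for which $\langle Ax,s\rangle$ vanishes on $C(K)$ are called *Lyapunov-like*. They form the Lie algebra $\mathrm{LL}(K)$ of the automorphism group $\mathrm{Aut}(K)$ [3], and its dimension $\beta(K)$ is the *Lyapunov rank*. Rudolf et al. [14] introduced this number in order to find cones whose optimality conditions can be written as a square bilinear system. Orlitzky and Gowda [10] characterized *perfect* cones by $\beta(K)\ge n$, and proposed looking among them for cones as useful as the symmetric ones. Their upper bound on $\beta(K)$ has since been made sharp [9].

Independent matrices need not give independent equations. For fixed $x$ the relations are linear in $s$, and the generic number of independent ones is
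$$\gamma(K):=\max_x\ \dim\{Ax:A\in \mathrm{LL}(K)\}\le\min\{n,\beta(K)\}.$$
This is the largest dimension of an orbit of $\mathrm{Aut}(K)$. Hence $\gamma(K)=n$ exactly when $K$ is homogeneous, and such cones were classified recursively by Vinberg [18] and Rothaus [13]. Every other cone is missing at least one equation.

We call $K$ *semi-homogeneous* if $\gamma(K)\ge n-1$. Examples include the exponential cone and the generalized power cones, among which Lin et al. [7] found non-homogeneous perfect cones. Hildebrand [4] classified semi-homogeneous cones for $n=3$, and Valiakhmetov, Obzherin, Chernov and Hildebrand [16] did so for $n=4$.

Here we treat all $n$. Section 3 describes an extension operation and four families of cones. Section 4 proves that, together with duality and the homogeneous cones, these produce every semi-homogeneous cone.

The extension is Rothaus's construction, applied to cones that need not be homogeneous, and the method of projecting along an invariant ray goes back to Vinberg. The fourth family is known from the theory of causal symmetric spaces [5]. Our contribution is the complete list and the proof that nothing else occurs.

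## 2 Preliminaries

Write $V=\mathbb R^n$ and $\Omega=\operatorname{int}K$. For a Lie group $G$, we write $\mathfrak g$ for its Lie algebra, $G^0$ for its identity component and $G_x$ for a stabilizer. The *cohomogeneity* of an action is the least codimension of an orbit. A connected linear group is *triangular* if it is upper triangular in some real basis. Transitivity on a cone means transitivity on its relative interior.

Put $\omega(x)=\int_{K^*}e^{-\langle x,s\rangle}ds$ and $x^*=-\nabla\log\omega(x)$. We use the following known facts.

**(F1)** $\mathrm{Aut}(K)$ acts properly on $\Omega$ and preserves the Hessian metric of $\log\omega$. The map $x\mapsto x^*$ is a diffeomorphism onto $\operatorname{int}K^*$, and $(gx)^*=g^{-T}x^*$ [2,18]. Thus a group has the same cohomogeneity on $K$ and $K^*$, a group with an open orbit is transitive, and closed groups have closed orbits. By averaging, a compact group fixes a point of each nonempty invariant convex set.

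If a closed group $G$ has cohomogeneity one, the slice theorem [11] shows that $\Omega/G$ is a one-dimensional manifold, possibly with boundary. Moreover, either the *slice* $V/\mathfrak gx$ is a line, or $G_x$ is transitive on its unit sphere.

**(F2)** For $A\in\mathrm{LL}(K)$ and $x\in\Omega$, we have $\langle Ax,x^*\rangle=\operatorname{tr}A$. If $A\ne0$ is nilpotent, then $\langle A^2x,x^*\rangle>0$. To see this, differentiate $\log\omega(e^{tA}x)=\log\omega(x)-t\operatorname{tr}A$ twice, and note that $Ax\neq0$ by properness.

**(F3)** Let $A\in\mathrm{LL}(K)$ be nilpotent and $p\in K$. If $A^kp\ne0=A^{k+1}p$, then $k$ is even and $A^kp\in K$. This follows by letting $t\to\pm\infty$ in $|t|^{-k}e^{tA}p$.

**(F4)** For $X\in \mathrm{LL}(K)$, the largest and smallest real parts of the eigenvalues of $X$ are eigenvalues with eigenvectors in $K$ (Krein–Rutman). With Lie's theorem, this gives an invariant ray for any connected solvable group preserving a nonzero closed pointed convex cone.

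If any connected group preserves such a cone, the cone contains a highest weight vector of an absolutely irreducible submodule on which the radical acts by real scalars. The vectors of this submodule fixed by a maximal compact subgroup form a line. Indeed, one passes to an eigenspace of the radical and applies the semisimple case [19].

**(F5)** A cone on which a linear group acts transitively and irreducibly is symmetric [15, Chapter I].

**(F6)** Every homogeneous cone $H$ in a space $Y$ has a transitive triangular group $T$. For any such $T$ there are decompositions [18]
$$\mathfrak t=\mathfrak a\oplus\bigoplus_{i<j}\mathfrak t_{ij},\qquad Y=\bigoplus_{i=1}^r\mathbb Rc_i\oplus\bigoplus_{i<j}\mathfrak t_{ij}c_i.$$
Here $\mathfrak a$ is commutative and diagonalizable, and $a_1,\dots,a_r$ is a basis of $\mathfrak a^*$. The vector $c_i$ has weight $2a_i$, the space $\mathfrak t_{ij}$ has weight $a_j-a_i$, and $c=\sum c_i\in\operatorname{int}H$. Each $y\in\operatorname{int}H$ is uniquely $u\sum d_i(y)c_i$, with $d_i(y)>0$ and $u\in\exp\bigoplus\mathfrak t_{ij}$.

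We call the $d_i$ the *pivots*. Each is concave, because $d_j(y)$ is the minimum over $u$ of the $c_j$-coordinate of $uy$. The pivot $d_j$ is linear if $\mathfrak t_{ij}=0$ for all $i<j$. A *mean* on $H$ is a concave function of the form
$$\chi=\prod d_i^{\sigma_i},\qquad \sigma_i\ge0,\quad \sum\sigma_i=1.$$

## 3 Semi-homogeneous cones

A *pencil* on a proper cone $K_0$ is a linear map $Z$ into the symmetric $m\times m$ matrices, $m\ge0$, that is positive definite on $\operatorname{int}K_0$. Set
$$\mathrm{LL}(K_0,Z):=\{A\in\mathrm{LL}(K_0):\ \exists B\ \forall y,\ Z(Ay)=BZ(y)+Z(y)B^T\}.$$
The *extension* of $K_0$ by $Z$ is
$$K_0[Z]:=\left\{(y,u,t):y\in K_0,\ \begin{pmatrix}Z(y)&u\\u^T&t\end{pmatrix}\succeq0\right\}.$$
It is *admissible* if $\dim \mathrm{LL}(K_0,Z)y\ge\dim K_0-1$ for some $y$.

We now define the *basic cones*. In (A)–(C), $H$ and $T$ are as in (F6), $\chi$ is a mean, $y$ ranges over $\operatorname{int}H$, and we take the closure of the set described.

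**(A)** The set $\{(y,v):-\alpha\chi(y)<v<\chi(y)\}$, where $\alpha>0$.

**(B)** Let $E$ be a Euclidean space with $\dim E\ge2$. Let $G\subset\mathrm{Aut}(H)\times GL(E)$ be a Lie subgroup containing the graph of a representation of $T$. Assume that:

- $G_c$ acts on $E$ orthogonally, and transitively on the unit sphere;
- some unit vector $\xi\in E$ satisfies $g^T\xi=\chi(gc)\xi$ for all $g\in T$.

The set is $G\cdot\{(c,v):\|v\|<1\}$.

**(C)** The set $\{(y,u,t):t>\langle Z(y)^{-1}u,u\rangle+f(y)\}$, where $Z$ is a pencil with $\mathfrak t\subset\mathrm{LL}(H,Z)$ and $f$ is one of
$$-\chi,\qquad \ell\log(\ell/\chi),\qquad \ell^{1+\kappa}\chi^{-\kappa}.$$
Here $\ell$ is a linear pivot and $\kappa>0$.

**(D)** Let $J$ be the Jordan algebra of Hermitian $3\times3$ matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, with cone of squares $J_+$. Put $j=\operatorname{diag}(1,-1,-1)$ and $V_{\mathbb F}=\{x\in J:x_{11}=x_{22}+x_{33}\}$. For $0\le\theta\le1$, the cone is
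$$D_\theta(\mathbb F):=\{x\in V_{\mathbb F}:\ x-\lambda j\in J_+\text{ and }x-\theta\lambda j\in J_+\text{ for some }\lambda\ge0\}.$$
Its dimension is $5,8,14$ or $26$, respectively.

**Theorem 1** *Basic cones and admissible extensions are proper and semi-homogeneous. The dual of a semi-homogeneous cone is semi-homogeneous.*

*Proof* The last statement is part of (F1). An extension is clearly proper. It is preserved by the maps
$$(y,u,t)\mapsto\big(y,\ u+Z(y)b,\ t+2\langle u,b\rangle+\langle Z(y)b,b\rangle\big)\tag{1}$$
and $(y,u,t)\mapsto(y,\lambda u,\lambda^2t)$, which together are transitive on the interior points over a given $y$. If $g\in\mathrm{Aut}(K_0)$ and $Z(gy)=hZ(y)h^T$, it is also preserved by $(y,u,t)\mapsto(gy,hu,t)$. This proves the claim for admissible extensions.

For (A), let $g\in T$ multiply $v$ by $\chi(gc)$. In (B), the fiber over $y$ is an ellipsoid whose support function at $\xi$ is $\chi(y)$. So the set is given by the convex inequalities $\langle kv,\xi\rangle<\chi(ky)$, $k\in G_c$, and $G$ has cohomogeneity one. Both cones are pointed because $H$ is pointed and the fibers are bounded.

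In (C), $f$ is a convex function of $(\ell,\chi)$ that decreases in $\chi$, so it is convex. The base and fibers contain no lines. There is a positive character $\rho$ of $T$ such that $l_g:=f\circ g-\rho(g)f$ is linear. The maps
$$(y,u,t)\mapsto(gy,\ \rho(g)^{1/2}hu,\ \rho(g)t+l_g(y))$$
and (1) preserve the cone and are transitive on the pairs $(y,u)$.

For (D), let $\Gamma$ be the identity component of the stabilizer of $j$ in $\mathrm{Aut}(J_+)$. Its Lie algebra is $\mathfrak{so}(2,1)$, $\mathfrak{su}(2,1)$, $\mathfrak{sp}(2,1)$ or $\mathfrak f_{4(-20)}$. It preserves $V_{\mathbb F}$, the kernel of the differential of $\det$ at $j$, and hence $D_\theta$. The cone $D_\theta$ is convex, and it is closed since $\lambda\le x_{11}$. It lies between the proper cones $D_0=J_+\cap V_{\mathbb F}$ and $(J_++\mathbb Rj)\cap V_{\mathbb F}$.

If $x$ is interior to the last cone, some $x-\lambda j$ is positive definite. The spectral theorem diagonalizes this matrix and $j$ simultaneously, and a permutation and rescaling restore $j$. The resulting map lies in $\Gamma$, after a diagonal sign change if $\mathbb F=\mathbb R$. So the $\Gamma$-orbit of $x$ meets the plane of diagonal matrices in $V_{\mathbb F}$. Adding the positive scalars gives cohomogeneity at most one. □

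*Remark 1* With $H$ an orthant, (A)–(C) include the generalized power cones and the exponential cone. With $H$ the semidefinite cone of order $k$, family (B) includes the closure of
$$\{(y,v):y\succ0,\ v^Ty^{-1}v<(\det y)^{1/k}\}.$$
The linear groups that can act on $E$ in (B) are transitive on rays, and all such groups are known [6]. The cones $D_0(\mathbb R)$ and $D_1(\mathbb R)$ are the moment cone and the cone of nonnegative polynomials of degree four.

## 4 A classification in every dimension

**Theorem 2** *A proper cone $K$ is semi-homogeneous if and only if, up to linear isomorphism, one of the following holds:*

*(i) $K$ is homogeneous;*

*(ii) $K$ or $K^*$ is a basic cone;*

*(iii) $K$ or $K^*$ is an admissible extension.*

*Consequently, the semi-homogeneous cones are exactly those obtained from homogeneous and basic cones by finitely many admissible extensions and dualizations.*

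We need seven lemmas. In all of them, *$K$ is semi-homogeneous but not homogeneous*.

Call a group *full* if it is the identity component of the intersection of $\mathrm{Aut}(K)$ with a real algebraic group. Call it *large* if it also contains the positive scalars and has cohomogeneity one. For example, $\mathrm{Aut}(K)^0$ is large. The *elliptic part* $X_e$ of a matrix $X$ is the semisimple summand with imaginary spectrum in its real Jordan decomposition.

**Lemma 1** *If $G$ is full, then $\mathfrak g$ contains the elliptic parts of its elements. Moreover, $G=TM$, where $M$ is a maximal compact subgroup and $T$ is full, triangular, and contains the positive scalars that lie in $G$.*

*Proof* For the first claim it suffices to take $G=\mathrm{Aut}(K)^0$. Let $X\in\mathfrak g$, and let $S$ be the closure of $\exp(\mathbb RX_e)$. This compact torus normalizes $G$, because $\operatorname{ad}X_e$ is a polynomial in $\operatorname{ad}X$.

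The kernel of $X_e$ meets $\Omega$. Otherwise $K^*\cap\operatorname{im}X_e^T$ is nonzero, so it contains a real eigenvector of $X^T$ by (F4). That vector is killed by $X_e^T$, contradicting semisimplicity.

Take an $S$-invariant open ball $B\subset\Omega$ around a fixed point of $S$. The torus acts on the connected one-dimensional manifold $GB/G$ with a fixed point, so it acts trivially. Hence $\dim(\mathfrak g+\mathbb RX_e)x\le n-1$ on $B$, and therefore everywhere. It follows that $\exp(\mathbb RX_e)$ preserves each $G$-orbit of dimension $n-1$. Their union is dense in $K$, so $S\subset G$.

Now let $G$ be any full group, and let $\widehat G$ be the identity component of its Zariski closure. Then $\widehat G=\widehat TM$, with $\widehat T$ maximal triangular and $M$ maximal compact [17]. The groups $G$ and $\widehat G$ have the same derived algebra, and $\widehat{\mathfrak g}$ is spanned by the algebraic hulls of the elements of $\mathfrak g$ [8]. Modulo the derived algebra, $\mathfrak m$ is thus spanned by the Lie algebras of the tori $S$. So $M\subset G$, and we take $T=G\cap\widehat T$. □

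Fix a large group $G$. A *kernel* is a nonzero invariant subspace $L$ such that $K^*\cap L^\perp$ spans $L^\perp$. For $L\neq V$, this says that the image $\Omega_L$ of $\Omega$ in $V/L$ has a proper closure $K_L$. The *fiber* over $y\in\Omega_L$ is its preimage in $\Omega$. Its recession cone is $L\cap K$.

In Lemmas 2, 3, 5 and 6, $L\ne V$ is a minimal kernel with $L\cap K\neq\{0\}$, and $W\subset L$ is an irreducible submodule. We put
$$\rho(g):=|\det(g|_W)|^{1/\dim W}.$$

**Lemma 2**

*(a) Every $s\in K^*$ that vanishes on $W$ vanishes on $L$, and $\Omega+W=\Omega+L$. The cone $K\cap W$ spans $W$, and the radical of $\mathfrak g$ acts on $W$ by real scalars.*

*(b) If $X\in\mathfrak g$ acts on $W$ as a scalar $\lambda$ and has imaginary spectrum on $V/L$, then the real parts of its eigenvalues lie between $0$ and $\lambda$.*

*(c) If $0\ne A\in\mathfrak g$ is nilpotent and kills $W$, then its last nonzero power kills $L$.*

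*(d) If $d\rho\neq0$ on $\mathfrak g_y$ for some $y\in\Omega_L$, then $d\rho\ne0$ on the ideal of $\mathfrak g$ that acts trivially on $V/L$.*

*Proof* (a) The space $(K^*\cap W^\perp)^\perp$ is a kernel contained in $L$, so it equals $L$. The open convex cones $\Omega+W$ and $\Omega+L$ therefore have the same dual and coincide. If $K\cap W=\{0\}$, an interior point of $K^*$ would vanish on $W$ and hence on $L$, which is impossible. Now use irreducibility and (F4).

(b) Apply (F4) to $X^T$. An eigenvector in $K^*$ is either nonzero on $W$ or zero on $L$, so its eigenvalue is $\lambda$ or $0$.

(c) By (F3), the transpose of that power maps $K^*$ into $K^*\cap W^\perp\subset L^\perp$.

(d) Any $X\in\mathfrak g_y$ is elliptic on $V/L$, by properness of the action on $\Omega_L$. So $X-X_e$ acts trivially there, while $d\rho(X_e)=0$. □

For nonzero $e\in K$ and $x\in K$, put $\delta_e(x):=\max\{t:x-te\in K\}$. If $ge=\rho(g)e$, then $\delta_e(gx)=\rho(g)\delta_e(x)$.

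**Lemma 3** *Suppose $W=\mathbb Re$ with $e\in K$. Suppose also that, for some $y$, the group $G_y\cap\ker\rho$ is transitive on the set $\{\delta_e=1\}$ in the fiber over $y$. Then, in suitable linear coordinates,*
$$\Omega=\{(y,u,t):y\in\Omega_L,\ t>\langle Z(y)^{-1}u,u\rangle+f(y)\},\tag{2}$$
*where $Z$ is a pencil and $f$ is convex. The image of $\mathfrak g$ lies in $\mathrm{LL}(K_L,Z)$, and $f\circ g-\rho(g)f$ is linear for every $g\in G$.*

*Proof* Apply Lemma 1 to $(G_y\cap\ker\rho)^0$. Its triangular factor $U$ is unipotent by Lemma 2(b). Its compact factor fixes a point of the level set, so $U$ is transitive there. By properness, $U$ acts freely on $\Omega$ and trivially on $V/L$.

By Lemma 2(a), the level set is the graph of a convex function $\psi$ on an entire affine space parallel to $L/\mathbb Re$. Transitivity makes $\psi$ smooth, (F2) makes $\psi''$ positive definite, and unipotence makes $\det\psi''$ constant. The Jörgens–Calabi–Pogorelov theorem [12] states that such a function is quadratic.

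The linear parts of $U$ on $L/\mathbb Re$ are now both orthogonal and unipotent, hence trivial. So $\mathfrak u$ lies in the ideal
$$\{A\in\mathfrak g:AV\subset L,\ AL\subset\mathbb Re,\ Ae=0\}.$$
By (F2), $A\mapsto Ax$ embeds this ideal in $L\cap(x^*)^\perp$. Comparing dimensions, the ideal equals $\mathfrak u$. Its commutators have square zero, so they vanish by (F2).

Choose a linear functional $t$ with $t(e)=1$. For $x\in V$ with image $y$, and $A,B\in\mathfrak u$, define
$$\langle u(x),A\rangle=\tfrac12t(Ax),\qquad \langle Z(y)A,B\rangle=\tfrac12t(ABx).$$
By (F2) and (F3), $Z$ is a pencil. Hence $(y,u,t)$ are coordinates, and $\exp B$ acts by (1) with $b=B$. This gives (2), where $f$ describes the section $u=0$.

For $g\in G$, write $A'=g^{-1}Ag$. Then $\langle Z(gy)A,B\rangle=\rho(g)\langle Z(y)A',B'\rangle$, which proves the claim about $Z$. After multiplying $g$ by an element of $U$, we have $t\circ g=\rho(g)t+l(y)$ with $l$ linear. Then $\langle u(gx),A\rangle=\rho(g)\langle u(x),A'\rangle$, so $g$ preserves $u=0$. Thus $f\circ g=\rho(g)f+l$. □

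**Lemma 4** *If a large group has a kernel $L\ne V$ and is not transitive on $K_L$, then $K$ is an admissible extension.*

*Proof* The hypothesis passes to smaller large groups and smaller kernels. So take $G$ of least dimension, and then $L$ minimal.

There is no open orbit in $\Omega_L$, so $\mathfrak gx\supset L$ whenever $\dim\mathfrak gx=n-1$. Let $y$ be the image of such an $x\in\Omega$. Then $G_y$ has an open and closed orbit in the fiber over $y$, so it is transitive there. A bounded fiber would have a fixed centroid. Hence $L\cap K\ne\{0\}$, and we may choose $W$ as above.

Every noncompact simple Levi factor $\mathfrak g_1$ acts nontrivially on $V/L$. Otherwise, a maximal compact subgroup of that factor fixes a point of this fiber. By the Iwasawa decomposition, the preimage in $\mathfrak g$ of a minimal parabolic subalgebra of $\mathfrak g_1$ has the same tangent space to the orbit at that point. This preimage is its own normalizer in $\mathfrak g$, so it defines a smaller large group.

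The image of $G_y$ in $GL(V/L)$ is relatively compact. So is its adjoint action on each noncompact simple factor, and hence so is the group $\{\rho(g)^{-1}g|_W:g\in G_y\}$. This group preserves a norm on $W$ and fixes some $e\in\operatorname{ri}(K\cap W)$. Both $\delta_e$ and
$$\delta'(x):=\max\{\|w\|:w\in K\cap W,\ x-w\in K\}$$
transform by $\rho$ under $G_y$, so their ratio is constant on the fiber.

If $\dim W>1$, take $w\neq0$ on the relative boundary of $K\cap W$. Then $\delta'(x+tw)\ge t\|w\|$, whereas $\delta_e(x+tw)=o(t)$. This is a contradiction, so $W=\mathbb Re$.

Lemma 3 now applies. Since $\delta_e$ is not constant on the fiber, Lemma 2(d) gives $g$ acting trivially on $V/L$ with $\rho(g)\neq1$. So $f$ is linear and $K\cong K_L[Z]$. The extension is admissible because $G$ has cohomogeneity one on $\Omega_L$. □

Call $K$ *primitive* if neither $K$ nor $K^*$ is an admissible extension. Applying Lemma 4 to both cones and using (F1), we obtain the following property of a primitive cone.

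**(H)** A large group is transitive on $K_L$ for every kernel $L\ne V$, and on $K\cap Y$ for every invariant subspace $Y\ne V$.

**Lemma 5** *If $K$ is primitive, then $\rho=1$ on $G_y$ for every $y\in\Omega_L$.*

*Proof* Suppose not. We will show that $K$ is homogeneous.

The group $G_y$ is connected, since $G/G_y=\Omega_L$ is simply connected. By Lemma 2(d), $d\rho$ is nonzero on the ideal acting trivially on $V/L$, and hence on the radical of that ideal. Averaging over the group $M$ of Lemma 1, we find an element $X$ of this radical that commutes with $M$ and satisfies $X|_W=I$.

Grade $V$ and $\mathfrak g$ by the real parts of the eigenvalues of $X$ and $\operatorname{ad}X$. By Lemma 2(b), the degrees of $V$ lie in $[0,1]$. The summands of positive degree lie in $L$.

*Step 1: the top degree.* A nonzero $A\in\mathfrak g_\alpha$ with $\alpha\neq0$ is nilpotent and kills $W$. By Lemma 2(c), its last nonzero power is nonzero on $V_0$, so $\alpha>0$. Thus $\mathfrak g=\mathfrak g_0\oplus\mathfrak u$, where $\mathfrak u$ is the ideal spanned by the positive degrees.

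The vectors of $L$ of a given degree that are killed by $\mathfrak u$ form a submodule. Applying Lemma 2(a),(b) to an irreducible submodule of it shows that
$$v\in L,\ \mathfrak uv=0\quad\Longrightarrow\quad v\in V_1.\tag{3}$$

Let $P$ be the graded projection onto $V_1$, and let $X_n$ be the nilpotent part of $X$. Take $k$ maximal with $X_n^kP\ne0$. Along a sequence $t\to\infty$, the maps $k!\,t^{-k}e^{-t}e^{tX}$ converge to $X_n^kP$, so this limit maps $K$ into $K$. If $k\ge1$, it kills $W$. By Lemma 2(a) it then kills $L\supset V_1$, which is absurd.

So $PK\subset K$. Every functional on $V_1$ that is nonnegative on $K\cap V_1$ therefore extends through $P$ to an element of $K^*$. By Lemma 2(a), no nonzero such functional vanishes on $W$. Thus $W$ meets the interior of $K\cap V_1$ in $V_1$, and (H) gives $V_1=W$.

*Step 2: the other degrees.* Put $C=K\cap W$. Since $\Omega+W=\Omega+L$, there is an $M$-fixed point $x=x_0+e\in\Omega$ with $x_0\in V_0$ and $e\in\operatorname{ri}C$. By (F2), $\mathfrak u$ has no degree above $1/2$. The slice at $x$ is
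$$V/\mathfrak gx=(V_0\oplus W)/\mathfrak g_0x\ \oplus\bigoplus_{0<\nu<1}V_\nu/\mathfrak u_\nu x_0.\tag{4}$$
It is irreducible under $M=G_x$, so exactly one summand is nonzero.

Suppose $0\ne A\in\mathfrak u_\alpha$ with $\alpha<1/2$. By (F2), $x^*$ vanishes on $\mathfrak ux$ but not on $A^2x$. So the nonzero summand in (4) has $\nu=2\alpha$. It follows that the degrees of $\mathfrak u$ lie in $\{\alpha,1/2\}$, and those of $V$ lie in $\{0,\alpha,2\alpha,1/2,1\}$.

The numbers $3\alpha$ and $4\alpha$ cannot both belong to the latter set. Hence $B^2V_{2\alpha}=0$ for each homogeneous $B\in\mathfrak u$. By (F3), $p=A^2x$ lies in $K$, and by (F3) again, $Bp=0$ for all such $B$. This contradicts (3).

So $\mathfrak u=\mathfrak u_{1/2}$ is commutative. By Lemma 2(c) and polarization, $\mathfrak u^2L=0$. Now (3) gives
$$L=V_{1/2}\oplus W,\qquad V_0\cong V/L.$$

*Step 3: a Jordan representation.* By (H) and (F5), $C^*\subset W^*$ is the cone of squares of a Euclidean Jordan algebra. Let $\varepsilon$ be its unit. Give $\mathfrak u$ the inner product $\langle AA'x_0,\varepsilon\rangle$, which is positive definite by (F2) and (F3). For $\sigma\in W^*$, let $B_\sigma$ be the symmetric operator on $\mathfrak u$ representing $\langle AA'x_0,\sigma\rangle$.

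We claim that $\det B_\sigma$ is a relative invariant of $G|_W$. Let $G_0$ be the connected group with Lie algebra $\mathfrak g_0$, so that $G_0|_W=G|_W$.

- If $V_{1/2}=\mathfrak ux_0$, then $\det B_\sigma$ is a constant times the determinant of the $G_0$-equivariant pairing $(A,v)\mapsto\langle Av,\sigma\rangle$ on $\mathfrak u\times V_{1/2}$. The claim follows.
- Otherwise, (4) gives $\mathfrak g_0x=V_0\oplus W$. The stabilizer of $x_0$ in $G_0$ is then transitive on $C$. It contains $M$, whose image is the stabilizer of $e$ in $G|_W$. So it induces all of $G|_W$, and the claim follows again.

The group $G|_W$ is the product of the positive scalars and a semisimple group. Hence $\det B_\sigma$ is a power of the Jordan determinant. Applying this to $\lambda\varepsilon-\sigma$ shows that the eigenvalues of $B_\sigma$ are Jordan eigenvalues of $\sigma$. So $B$ takes a Jordan frame to orthogonal projections with sum $I$. It is therefore a Jordan representation.

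If $\sigma\in C^*$ and $B_\sigma A=0$, then $(A^T)^2\sigma\in K^*$ vanishes at $x$. It is thus zero, and $A^T\sigma=0$ by (F3). The spectral theorem now gives
$$A^T\sigma=(B_\sigma A)^T\varepsilon\qquad(A\in\mathfrak u,\ \sigma\in W^*).\tag{5}$$
By (3), these functionals span $V_{1/2}^*$. Hence $\dim V_{1/2}=\dim\mathfrak u$.

*Step 4: homogeneity.* Identify $v\in V_{1/2}$ with the $u\in\mathfrak u$ satisfying $\langle Av,\varepsilon\rangle=\langle A,u\rangle$ for all $A$. For $y\in V_0$, let $Z(y)A$ correspond to $Ay$. By (5) and commutativity, $Z(y)$ is symmetric and commutes with every $B_\sigma$.

The section $\Omega\cap(V_0\oplus W)$ is invariant under separate scalings of the two summands, so it equals $\Omega_L\times\operatorname{ri}C$. Applying $\exp\mathfrak u$, we find that $\Omega$ consists of the $(y,u,w)$ with $y\in\Omega_L$ and
$$\langle w,\sigma\rangle>\tfrac12\langle B_\sigma u,Z(y)^{-1}u\rangle\qquad\text{for all }0\ne\sigma\in C^*.$$
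Let $Q$ be the quadratic representation of the Jordan algebra. For $\tau\in\operatorname{int}C^*$, we have $B_{Q(\tau)\sigma}=B_\tau B_\sigma B_\tau$. So $(y,u,w)\mapsto(y,B_\tau u,Q(\tau)^Tw)$ preserves $\Omega$. These maps and $\exp\mathfrak u$ are transitive on each fiber. By (H), $K$ is homogeneous, a contradiction. □

**Lemma 6** *If $K$ is primitive and $G$ has least dimension among large groups, then $K$ is of type (C).*

*Proof* Write $G=TM$, and take $M$-fixed points $x\in\Omega$ and $e\in\operatorname{ri}(K\cap W)$. By Lemma 5, the volume of $\{w\in K\cap W:x-w\in K\}$ is constant on the intersection of an orbit with a fiber. It tends to infinity along $x+te$, so this half-line does not lie in one orbit.

At an $M$-fixed point whose slice has dimension at least two, nearby points outside the orbit have stabilizers of smaller dimension. Hence some point of the half-line has a one-dimensional slice. Its $T$-orbit equals its $G$-orbit, so $T$ is large. Thus $G=T$ and $W=\mathbb Re$.

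An orbit of $G_y$ of codimension one in the fiber is open and closed in a level set of $\delta_e$. So Lemma 3 applies, and it remains to determine $f$.

Apply (F6) to $H=K_L$ and $Y=V/L$, now writing $T$ for the image of $G$. By Lemma 5, $\rho$ is a character of $T$. Write $d\rho=\sum2\sigma_ia_i$, where $\sum\sigma_i=1$. By Lemma 3, $T$ acts linearly on $\widetilde Y=Y\oplus\mathbb Re$ and preserves the closure $K_0$ of the epigraph of $f$. Lift $c_i$ to a generalized weight vector $x_i\in\widetilde Y$. Then
$$Y':=\bigoplus_i\mathbb Rx_i\oplus\bigoplus_{i<j}\mathfrak t_{ij}x_i$$
is a complement to $\mathbb Re$.

*We claim that every $\mathfrak t_{ij}$ preserves $Y'$.* Suppose that $A\in\mathfrak t_{ij}$, that $w\in Y'$ has generalized weight $a_k+a_l$, and that $Aw\notin Y'$. Then $d\rho=a_j-a_i+a_k+a_l$.

Assume first that $i\notin\{k,l\}$. Then $d\rho$ is the only weight in which $a_i$ has a negative coefficient. So the projection onto $\mathbb Re$ along $Y'$ is a limit of positive multiples of elements of $\exp\mathfrak a$. The corresponding functional $s$ therefore lies in $K_0^*$. We have $A^Ts\ne0=(A^T)^4s$, so $(A^T)^2s$ is a nonzero element of $K_0^*$ by (F3). It kills $e$, so it belongs to $H^*$. But it is supported on a weight in which $a_i$ has coefficient one, so it vanishes at the interior point $c$. This is impossible.

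We may thus take $k=i$, so that $d\rho=a_j+a_l$. Suppose $l=1$. If $i=1$, then $Aw\in Y'$ by definition. If $i>1$, then $w=Bx_1$ with $B\in\mathfrak t_{1i}$, and $Ax_1=0$ by weights. So $Aw=[A,B]x_1\in Y'$. Hence $l\ne1$, and $\sigma_1=0$.

In this situation $\mathfrak a$ is diagonalizable on $\widetilde Y$. For $j\ne l$, all the $x_p$ are true weight vectors. For $j=l$, the generalized weight space containing $e$ is spanned by the true weight vectors $e$ and $A^2x_i$. Contracting the weights that involve $a_1$ therefore produces a point of $K_0$ over $c_2+\dots+c_r$.

By (H), $G$ is transitive on the face $F=K\cap\ker d_1$. Choose $z\in\operatorname{ri}F$ and $g\in G$ with $gz=z+e$. Then $g$ fixes a relative interior point of the image of $F$ in $Y$. Being triangular, it acts trivially on the span of that image, which contains $c_2,\dots,c_r$. Since $\sigma_1=0$, we get $\rho(g)=1$. Then $\delta_e(z+e)=\delta_e(z)$, which is absurd. This proves the claim.

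Choose $t$ to vanish on $Y'$, which changes $f$ by a linear function. Then $f$ depends only on the pivots. The action of $\mathfrak a$ on the $x_i$ is diagonal, except that it may add multiples of $e$ to $x_j$ when $d\rho=2a_j$. Integrating this action gives
$$f=b\prod d_i^{\sigma_i}\qquad\text{or}\qquad f=d_j\Big(b+\sum\tau_i\log d_i\Big),\quad \sum\tau_i=0,\ \tau\ne0.$$

In the second case, some $f\circ g-\rho(g)f$ is a nonzero multiple of $d_j$, so $d_j$ is linear. Convexity on the orthant spanned by the $c_i$ gives $\tau_i\le0$ for $i\neq j$. Thus $f$ is a linear function plus a positive multiple of $\ell\log(\ell/\chi)$.

In the first case, $f$ is not linear, since $K$ is primitive. On the orthant, its Hessian at $c$ is $b(\sigma\sigma^T-\operatorname{diag}\sigma)$. If $b<0$, convexity forces $\sigma\ge0$. If $b>0$, it forces exactly one exponent $\sigma_j$ to be positive.

For $b>0$, suppose that $0\ne A\in\mathfrak t_{ij}$ for some $i<j$. Then $f(e^{\pm A}c)=f(c)$. The midpoint of these two points is $c$ plus a positive multiple of $c_j$, where $f$ is larger. This contradicts convexity, so $d_j$ is linear.

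In each case, rescaling $t$ puts $K$ in the form (C). □

**Lemma 7** *If a large group $G$ acts irreducibly on $V$, then an isomorphism takes $K$ to some $D_\theta(\mathbb F)$ and $G$ to $\mathbb R_{>0}\Gamma$.*

*Proof* By (F4), $G=\mathbb R_{>0}G'$ with $G'$ semisimple, and $V$ is absolutely irreducible. Let $\mathfrak g'=\mathfrak m\oplus\mathfrak p$ be a Cartan decomposition, and let $x\in\Omega$ be fixed by $M$. There are no compact simple factors, since they would fix $x$ and hence all of $V$. By (F2),
$$V=\mathbb Rx\oplus\mathfrak px\oplus E,$$
where $E$ is the slice. Generic $G'$-orbits have codimension two.

If $\mathfrak g'$ is not simple, then $V=V_1\otimes V_2$ and $x=x_1\otimes x_2$. So $E$ contains a copy of $\mathfrak p_1\otimes\mathfrak p_2$. Both factors have dimension at least two, and $M$ preserves tensor rank. This contradicts (F1). Hence $\mathfrak g'$ is simple.

We will use the following observation. Suppose $V$ is a space of real symmetric or complex Hermitian matrices, acted on by congruence, and $G'$ is transitive on the positive rank-one rays. Applying (F4) to $K$ and $K^*$ shows that $\pm K$ is the semidefinite cone. Such cases are excluded because $K$ is not homogeneous.

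Suppose $\mathfrak g'$ is a complex simple algebra of rank $k$. Since $M$ fixes a vector, $V$ is the space of Hermitian matrices on an irreducible complex module, of dimension $d$ say. A maximal torus of $M$ has finitely many fixed points on the unit sphere of $E$. So its fixed subspace in $V$ has dimension at most $k+2$. That subspace contains the diagonal matrices, so $d\le k+2$.

This leaves the standard modules of $SL_d(\mathbb C)$, $Sp_4(\mathbb C)$ and $SO_3(\mathbb C)$. The observation excludes the first two. For the third, $\dim V=9>\dim G'+2$.

Suppose now that the complexification of $\mathfrak g'$ is simple. If the generic stabilizer is finite, then $M$ acts transitively and locally freely on a sphere, so $\dim M$ is $1$ or $3$. Thus either $\mathfrak g'=\mathfrak{so}(2,1)$ and $\dim V=5$, or $\mathfrak g'=\mathfrak{sl}_3(\mathbb R)$ and $\dim V=10$. The latter module consists of cubic forms and has no $SO(3)$-fixed vector.

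Otherwise we use Élashvili's classification [1]. The irreducible modules of complex simple algebras with infinite generic stabilizer and generic orbits of codimension two are:

- the adjoint modules of $A_2$, $B_2$ and $G_2$;
- the $14$-dimensional module $\Lambda_0^2$ of $C_3$;
- the $26$-dimensional module of $F_4$;
- the spin module of $B_6$.

In the last case $G'$ contains $-I$, which is impossible. In the other cases, the noncompact real forms with an $M$-fixed vector are $\mathfrak{su}(2,1)$, $\mathfrak{sp}_4(\mathbb R)$, $\mathfrak{sp}(2,1)$ and $\mathfrak f_{4(-20)}$. The adjoint module of $\mathfrak{sp}_4(\mathbb R)$ consists of the symmetric $4\times4$ matrices, so the observation excludes it. Therefore $(G',V)=(\Gamma,V_{\mathbb F})$.

It remains to list the invariant cones, which is a special case of [5, Chapter 4]. Since $J_+$ has no two-dimensional face, $D_0$ is generated by its rank-one rays. These form the highest weight orbit of $\Gamma$. Applying (F4) to $K$ and $K^*$, and changing sign if necessary, we get
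$$D_0\subset K\subset D_0^*=(J_++\mathbb Rj)\cap V_{\mathbb F}.$$
By the proof of Theorem 1, $K$ is determined by the matrices $\operatorname{diag}(p+q,p,q)$ it contains. This planar section is symmetric in $p$ and $q$. By the inclusions above, it has the form
$$p+q\ge0,\qquad \min\{p,q\}\ge-\theta(p+q)$$
for some $\theta\in[0,1]$. This is the diagonal section of $D_\theta$. □

*Proof of Theorem 2* Theorem 1 gives sufficiency. For necessity, we may assume that $K$ is primitive and not homogeneous. Take a large group $G$ of least dimension. If it acts irreducibly, Lemma 7 applies.

Otherwise, (F4) gives a proper submodule spanned by vectors of $K^*$, and its annihilator is a kernel. So $K$ has a minimal kernel $L\neq V$. In the same way, $K^*$ has a proper minimal kernel $L'$. If $L\cap K\ne\{0\}$ or $L'\cap K^*\neq\{0\}$, then $K$ or $K^*$ is of type (C) by Lemma 6.

In the remaining case, the fibers over $\Omega_L$ are bounded and $Y=(L')^\perp$ meets $\Omega$. By (H), $G$ is transitive on both $\Omega\cap Y$ and $\Omega_L$. So $Y$ maps onto $V/L$. Moreover, $G_y$ is transitive on the intersection of $Y$ with the fiber over $y$, and fixes its centroid. That intersection is thus a point. Hence $V=Y\oplus L$, and we may identify $H=K\cap Y$ with $K_L$.

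The triangular factor $T$ of $G$ is transitive on $H$. The compact connected group $G_c$ acts linearly, with cohomogeneity one, on the fiber over $c$. So this fiber is an interval around $0$ or, when $\dim L\ge2$, a Euclidean ball.

Let $\xi\in L^*$ be a common eigenvector for the transposes of $T$. The support function at $\xi$ of the fiber over $y$ is a positive relative invariant of $T$. It is also concave and homogeneous of degree one in $y$. Restricting to the orthant spanned by the $c_i$ shows that it is a multiple of a mean. Thus $K$ is of type (A) or (B).

The final assertion follows by induction on $n$, since the base of an admissible extension is semi-homogeneous and has smaller dimension. □

**Corollary 1** *The semi-homogeneous cones on which $\mathrm{LL}(K)$ acts irreducibly are the irreducible symmetric cones and the cones $D_\theta(\mathbb F)$. The latter are not homogeneous. Their Lyapunov ranks are $4,9,22,53$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H,\mathbb O$, so they are perfect exactly when $\mathbb F\ne\mathbb R$.*

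*Proof* The first statement follows from (F5) and Lemma 7.

If $D_\theta(\mathbb F)$ were homogeneous, it would be an irreducible symmetric cone. In dimensions $5,8,14,26$, the only such cones are Lorentz cones [2]. But the $\Gamma$-invariant quadratic form on $V_{\mathbb F}$ is unique up to scale, and its signature $(2+\dim\mathbb F,\,2\dim\mathbb F)$ is not Lorentzian.

So Lemma 7 applies to $\mathrm{Aut}(D_\theta)^0$ and gives $\beta(D_\theta)=1+\dim\Gamma$. The last claim follows from [10, Theorem 1]. □

*Remark 2* The threshold $n-1$ is the lowest at which a list of this kind can exist. Every proper cone in $\mathbb R^3$ satisfies $\gamma(K)\ge n-2$, so the next class already contains the cones over all planar convex bodies.

Theorem 2 does not enumerate the admissible pencils on a given cone, although admissibility of a given pencil is a matter of linear algebra once $\mathrm{LL}(K_0)$ is known. Nor does it decide when two sequences of extensions produce isomorphic cones. We leave these problems open.
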